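\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Rs}{R^*_{\rm s}}
\newcommand{\Rw}{R^*_{\rm w}}
\newcommand{\Rc}{R_{\rm cut}}

\begin{document}
\title{Cyclic Multiaccess Coded Caching with Private Demands: Order-Optimal Load and a Memory Threshold for Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liang et al. introduced demand privacy into the multiaccess coded caching model, where a server holds $N\ge2$ files and each of $K$ users reads $L<K$ cyclically consecutive cache-nodes of size $M$. For non-colluding users and large files, we determine the optimal load within a universal constant factor for all $K,L,M,N$, with no restriction on the placement or the delivery. If the demands must be hidden even from a user who knows the library, the optimal load has the order of the non-private load plus $N(1-M/M_0)^+$, and it exceeds the last term by at most $K$. The threshold $M_0$ is explicit, and has the form of the download cost of private information retrieval from colluding servers. Under the original, weaker privacy constraint, the optimal load always has the order of the non-private load.
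\end{abstract}

\section{Introduction}
Coded caching~\cite{MAN} uses content stored before the demands are known to make one transmission useful to many users. In the shared-link model, a server with $N$ files serves $K$ users, each with its own cache of $M$ files. The caches are filled in a {\it placement phase}, and the demands are served by a broadcast in a {\it delivery phase}. The length of the broadcast, measured in files, is called the {\it load}.

A user who cancels interference normally learns what the others have requested. Wan and Caire~\cite{WG} formulated the problem of preventing this leakage and addressed it by adding virtual users; see~\cite{GRKDK} for further schemes and optimality results. Yan and Tuninetti~\cite{YT} instead gave each user a secret linear combination of the files as a key. Gholami et al.~\cite{GWSJC} built private caching schemes from two-server private information retrieval (PIR). All these schemes rely on each user having a cache that no other user can read.

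\paragraph*{Multiaccess caching system}
In the model of Hachem et al.~\cite{HKD}, $K$ cache-nodes lie on a cycle and each user reads $L$ consecutive ones. Non-private schemes were given in~\cite{HKD,RK,CWLZC}, and the optimal non-private load under uncoded placement was recently determined within a factor of two for $N\ge K$~\cite{WWCC}. Liang, Wan, Cheng and Caire~\cite{LWCC} added demand privacy to this model. They split each user's key among $\omega$ cache-nodes, and thereby made a class of non-private schemes private at the cost of extra memory. Namboodiri and Rajan~\cite{NR} showed that $\omega=\lceil (K-1)/(K-L)\rceil$ suffices. Fang et al.~\cite{FLLK} obtained approximation guarantees for a different constraint, the secrecy of the unrequested files.

These works do not tell us how much demand privacy has to cost. When $N\le\omega L$, the keys of~\cite{LWCC,NR} take so much memory that the transformation gives nothing better than the load $N-LM$, at which every user decodes the whole library. In the other direction, we know of no converse bound for the cyclic model with $L>1$ that uses demand privacy.

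\paragraph*{Contribution and paper organization}
We determine the optimal private load within a constant factor for all $L<K$, $N\ge2$ and $M$ (Theorem~\ref{th-main}). As in~\cite{LWCC}, the users do not collude and the files are large. When privacy must hold given the library, there is a memory threshold $M_0\le N/K$. Above it, privacy costs only a constant factor in load. Below it, every scheme has load at least $N(1-M/M_0)$, and this is tight within an additive $K$.

The main idea is to regard the cache-nodes and the broadcast as the servers of a PIR system, and each user as a coalition of servers. Unlike in PIR, $K$ different retrievals must share the same answers, and all answers but one are fixed before the demands are known. We borrow secret precoding, sums indexed by subsets of files, and the recursive form of the converse from Sun and Jafar~\cite{SJ}; see also~\cite{BU} for the retrieval of several messages. The use of Hall's theorem to make generic linear constraints independent outside a user's view follows Wu, Liu and Kang~\cite{WLK}.

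Section~\ref{sec-model} gives the model and Section~\ref{sec-result} the results. Sections~\ref{sec-schemes} and~\ref{sec-main} contain the proofs, with the privacy of the three main schemes verified in the Appendix. Section~\ref{sec-ext} finds the threshold of an arbitrary topology, in which no access set contains another, in the limit $N\to\infty$.

\paragraph*{Notations}
We write $[a:b]=\{a,\ldots,b\}$, $[n]=[1:n]$ and $x^+=\max\{x,0\}$. Positions on the cycle, including indices of users and cache-nodes, are taken modulo $K$, and distances between them are cyclic. A set used as the only subscript denotes a tuple, as in $Z_{\A}=(Z_i)_{i\in\A}$.

\section{System Model}
\label{sec-model}
Let $1\le L<K$ and $N\ge2$. The library $W=(W_1,\ldots,W_N)$ consists of independent uniform files of $B$ bits. The server also has private randomness $V$, independent of $W$. User $k\in[K]$ reads the cache-nodes in $\A_k=[k:k+L-1]$.

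{\bf Placement phase.} Cache-node $i\in[K]$ stores a function $Z_i$ of $(W,V)$ with at most $MB$ bits.

{\bf Delivery phase.} The demand vector $\mathbf d$ has full support on $[N]^K$ and is independent of $(W,V)$. The server broadcasts a function $X$ of $(\mathbf d,W,V)$ with at most $RB$ bits, such that $H(W_{d_k}\mid X,Z_{\A_k},d_k)=0$ for every $k$. Let $\mathbf d_{-k}$ denote the demands of the users other than $k$. A scheme is {\it weakly private} if
\begin{equation}\label{eq-weak}
I(\mathbf d_{-k};X,Z_{\A_k}\mid d_k)=0\quad\text{for all }k,
\end{equation}
and {\it strongly private} if
\begin{equation}\label{eq-strong}
I(\mathbf d_{-k};X,Z_{\A_k},W\mid d_k)=0\quad\text{for all }k.
\end{equation}
Constraint~\eqref{eq-weak} is the definition in~\cite{LWCC}. Constraint~\eqref{eq-strong} is the definition in~\cite{NR}, and is also what the privacy proof of~\cite{LWCC} verifies. It says that the law of $(X,Z_{\A_k},W)$ given $\mathbf d$ depends only on $d_k$.

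As in these works, we neglect overheads that vanish relative to $B$. Thus $(M,R)$ is {\it achievable} if, for every $\epsilon>0$, schemes with parameters $(M+\epsilon,R+\epsilon)$ exist for arbitrarily large $B$. Decoding and privacy are always exact. The least achievable loads without privacy, under~\eqref{eq-weak} and under~\eqref{eq-strong} are denoted by $R^*(M)\le\Rw(M)\le\Rs(M)$. These functions are nonincreasing, and they are convex by memory sharing with independent randomness.

\section{Main Result}
\label{sec-result}
Throughout, let
\[
\mu=\frac MN,\qquad \delta=1-L\mu,\qquad \rho=\frac LK,\qquad \kappa=K-1,\qquad \sigma=\frac{K-1}{K-L}.
\]
Define the cut-set bound and the {\it privacy threshold} by
\begin{equation}\label{eq-defs}
\Rc(M)=\max_{u\in[\min\{N,K\}]}u\big(1-\min\{K,L+u-1\}\,\mu\big),\qquad
M_0=\frac1K\sum_{i=0}^{N-1}\rho^{\lfloor i/\kappa\rfloor}.
\end{equation}

\begin{theorem}\label{th-main}
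For all $1\le L<K$, $N\ge2$ and $0\le M\le N/L$,
\begin{gather}
\max\Big\{\Rc(M),\,N\Big(1-\frac M{M_0}\Big)\Big\}\le\Rs(M)\le N\Big(1-\frac M{M_0}\Big)^{+}+\min\{K,\,c\,\Rc(M)\},\label{eq-main-s}\\
\Rc(M)\le R^*(M)\le\Rw(M)\le c\,\Rc(M),\label{eq-main-w}
\end{gather}
where $c=438$. One can take $c=14$ if $K\le3L$, and $c=8$ if $M\le N/K$. \hfill$\square$
\end{theorem}

All three loads vanish for $M\ge N/L$. Hence $\Rw$ is determined within a factor $c$, and $\Rs$ within a factor $c+1$, at every memory size. We have not optimized $c$.

If $\kappa$ divides $N$, then $KM_0/\kappa=1+\rho+\cdots+\rho^{N/\kappa-1}$. This is the reciprocal of the PIR capacity for $N/\kappa$ messages and $K$ servers of which any $L$ may collude~\cite{SJ}. Below $M_0$, the price of strong privacy can be arbitrarily large. For instance, let $L=K-1$, $N=K^2$, $M=K/2$ and $K\to\infty$. Then $M_0\sim(1-1/e)K$ and $\Rs/K^2\to0.209\ldots$, whereas $R^*\le K$.

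The upper bounds come from three new schemes.

\begin{theorem}\label{th-schemes}
The following points are achievable with strong privacy.
\begin{itemize}
\item {\bf Scheme A:} with $\theta=1/(\sigma L+K)$, the point $(M,R)=\big(1-(1-\theta)^N\big)\cdot(\sigma,K)$.
\item {\bf Scheme B:} for each $s\in[K-L]$, the point with $\delta=\frac sK$ and $R=\frac{s(s+1)}{K}\big(1-(\frac s{s+1})^N\big)$.
\item {\bf Scheme C:} if $K>3L$, then for each $s\in[L]$ with $N\ge6s$, a point with $\delta\ge\frac s{18L}$ and $R\le6s\delta$. \hfill$\square$
\end{itemize}
\end{theorem}

For example, let $L=K-1\ge2$, $N\le K$ and $M=N/K$. The schemes of~\cite{LWCC,NR} give the load $N/K$. Scheme~B gives less than $2/K$, and $\Rc=1/K$.

We also use the following known points. The second family results from adding keys to the scheme of~\cite{CWLZC}.

\begin{lemma}[\cite{LWCC,NR}]\label{lem-known}
We have $\Rs(M)\le N-LM=\delta N$ for $0\le M\le N/L$. If $L\le K/2$, then
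\[
(M,R)=\Big(2+\frac{(N-2L)t}K,\ \frac{K-tL}{t+1}\Big),\qquad t\in[0:\lfloor K/L\rfloor],
\]
is achievable with strong privacy.
\end{lemma}

\section{Proof of Theorem~\ref{th-schemes}}
\label{sec-schemes}
\subsection{Common Ingredients}
We describe each scheme for files in $\F^\ell$, where $\F$ is a large finite field of characteristic two and $\ell$ makes all lengths below integers. Each cache-node and the broadcast carry a {\it header}, which specifies their symbols as linear functions of the library. For decoding it is therefore enough that the requested file be a linear function of the symbols the user reads. Long files are cut into blocks of $\ell$ symbols, and all blocks use the same randomness. One header then serves all blocks, so its size is negligible.

We repeatedly use {\it generic choice}. Suppose that the entries of some matrices are affine in free parameters, and that each of finitely many lower bounds on their ranks holds for some value of the parameters. Then all the bounds hold for a common value, provided that $|\F|$ is large in terms of the number and sizes of the matrices. Indeed, each bound is certified by a minor that is a nonzero polynomial, and the product of these minors does not vanish everywhere.

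Schemes~A and~B mix the files as follows. Fix a rational $\theta\in(0,1)$, and let $w(\T)=\theta^{|\T|-1}(1-\theta)^{N-|\T|}$ for nonempty $\T\subseteq[N]$. For distinct $m,n\in[N]$,
\begin{equation}\label{eq-weights}
\sum_{\T\ni m}w(\T)=1,\qquad\sum_{\T\ni m,n}w(\T)=\theta,\qquad\sum_{\T}w(\T)=\frac{1-(1-\theta)^N}\theta .
\end{equation}
A {\it mixing node} $i$ of width $\alpha_i$, which may be a cache-node or the broadcast, is given a vector $\mathbf v_{i,m}\in\F^{\alpha_i}$ for each file $m$. This vector is cut into segments $\mathbf v_{i,m,\T}$ of length $\alpha_iw(\T)$, one for each $\T\ni m$. The node carries the sums
\[
Y_{i,\T}=\sum_{m\in\T}\mathbf v_{i,m,\T},\qquad\emptyset\ne\T\subseteq[N],
\]
which have $\alpha_i(1-(1-\theta)^N)/\theta$ symbols in total.

Suppose that each user reads mixing nodes of total width $\beta$. A superscript $k$ denotes concatenation over the nodes read by user $k$. For each $k$, each $n\in[N]$ and each nonempty $\T\not\ni n$, we fix public matrices $\mathbf D_{k,n,\T}$ and $\mathbf E_{k,n,\T}$ with $\beta w(\T\cup\{n\})$ rows, the second one square. For $m\ne n$, the {\it syndrome} $\mathbf H_{k,n,m}\mathbf v^k_m$ is the list of the vectors
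\begin{equation}\label{eq-syndrome}
\mathbf D_{k,n,\T}\,\mathbf v^k_{m,\T}+\mathbf E_{k,n,\T}\,\mathbf v^k_{m,\T\cup\{n\}},\qquad m\in\T\subseteq[N]\setminus\{n\}.
\end{equation}
By~\eqref{eq-weights}, $\mathbf H_{k,n,m}$ has $\theta\beta$ rows. When stacking such matrices for different users, we pad each with zero columns for the nodes that its user does not read.

\begin{lemma}\label{lem-checks}
The public matrices can be chosen so that the following hold.
\begin{enumerate}
\item The vector $\mathbf v_n^k$ is a linear function of the sums $Y^k_\T$ and the syndromes $\mathbf H_{k,n,m}\mathbf v^k_m$, $m\ne n$.
\item Take any file $m$, any set $\J$ of users with indices $n_j\ne m$, and any set $\mathcal I$ of mixing nodes. Suppose there are numbers $y_{j,i}\ge0$, $j\in\J$, $i\in\mathcal I$, which vanish unless user $j$ reads node $i$, and satisfy $\sum_iy_{j,i}=\theta\beta$ and $\sum_jy_{j,i}\le\alpha_i$. Then the stack of the matrices $\mathbf H_{j,n_j,m}$, $j\in\J$, restricted to the columns of the nodes in $\mathcal I$, has full row rank.
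\end{enumerate}
\end{lemma}
\begin{proof}
Subtracting the terms~\eqref{eq-syndrome} for all $m\in\T$ from $\mathbf D_{k,n,\T}Y^k_\T+\mathbf E_{k,n,\T}Y^k_{\T\cup\{n\}}$ leaves $\mathbf E_{k,n,\T}\mathbf v^k_{n,\T\cup\{n\}}$. Also $Y^k_{\{n\}}=\mathbf v^k_{n,\{n\}}$. So the first claim holds whenever all the $\mathbf E_{k,n,\T}$ are invertible.

For the second claim, regard the entries of the public matrices as distinct indeterminates. The block of rows indexed by $(j,\T)$ has $\beta w(\T\cup\{n_j\})$ rows. In a node $i$ read by user $j$, it occupies
\[
\alpha_i\big(w(\T)+w(\T\cup\{n_j\})\big)=\alpha_iw(\T\cup\{n_j\})/\theta
\]
columns. Let each row of the block spread the weight $y_{j,i}/(\theta\beta)$ evenly over these columns. Every row then sends total weight $1$. Different blocks of one user occupy disjoint columns, so a column of node $i$ receives $\sum_jy_{j,i}/\alpha_i\le1$. By Hall's theorem, the rows can be matched to distinct columns through nonzero entries. The corresponding minor is a nonzero polynomial. There are finitely many choices of $m,\J,(n_j),\mathcal I$, and generic choice completes the proof.
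\end{proof}

In Schemes~A and~B, the server secretly draws independent uniform invertible $\ell\times\ell$ matrices $\mathbf S_1,\ldots,\mathbf S_N$, and works with the precoded files $\widetilde W_m=\mathbf S_mW_m$. When a node uses a vector $\mathbf G\widetilde W_m$, its header contains only the product $\mathbf G\mathbf S_m$.

\subsection{Scheme A}
Let $\theta=1/(\sigma L+K)$. Each cache-node is a mixing node of width $\sigma\theta\ell$, and the broadcast is a mixing node of width $K\theta\ell$. This gives the claimed memory and load, and $\beta=\ell$.

\subsubsection{Placement Phase}
For $i\in[K]$, let $\mathbf v_{i,m}$ be the $i$-th group of $\sigma\theta\ell$ symbols of $\widetilde W_m$. There are enough symbols, because $\sigma K=\sigma L+K-1<1/\theta$.

\subsubsection{Delivery Phase}
Fix $\mathbf d$ and a file $m$. Let $\J=\{j:d_j\ne m\}$. Let $\mathcal C_m$ be the space of all vectors, with coordinates in all $K+1$ nodes, on which $\mathbf H_{j,d_j,m}$ vanishes for every $j\in\J$.

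\smallskip
\noindent{\bf Key Point:} The projection of $\mathcal C_m$ on the coordinates of the $K$ cache-nodes is the whole space. Its projection on the coordinates read by user $k$ is $\ker\mathbf H_{k,d_k,m}$ if $d_k\ne m$, and $\F^\ell$ if $d_k=m$.
\smallskip

For the first statement, apply Lemma~\ref{lem-checks} with $\mathcal I$ consisting of the broadcast alone and $y_{j,i}=\theta\ell$. The constraints are independent on the broadcast coordinates, so they can be satisfied whatever the cache coordinates are.

For the second statement, it suffices to show that the constraints of the users in $\J\setminus\{k\}$ are independent on the cache-nodes outside $\A_k$. These coordinates can then complete any vector allowed by user $k$'s own constraint. Assign the real interval $[a-1,a]$ to user $k+a$, for $a\in[K-1]$. Assign $[(h-1)\sigma,h\sigma]$ to cache-node $k+L-1+h$, for $h\in[K-L]$. Both families tile $[0,K-1]$. Let $y_{j,i}$ be $\theta\ell$ times the length of the overlap of the two intervals. Since $(h-1)\sigma\ge h-1$ and $h\sigma\le h+L-1$, a positive overlap forces $h\le a\le h+L-1$, which means that the user reads the cache-node. Hence Lemma~\ref{lem-checks} applies.

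Each of these $K+1$ projections has dimension at most $\ell$. By generic choice, there is a matrix $\mathbf G_m$ with $\ell$ columns in $\mathcal C_m$ whose columns span each projection. Its cache rows are independent, so invertible column operations bring them to the form $[\mathbf I\ \mathbf 0]$. The cache coordinates of $\mathbf G_m\widetilde W_m$ are then exactly the vectors already used in the placement. The server gives the remaining coordinates to the broadcast node.

For user $k$, the syndromes of all files $m\ne d_k$ are zero. By Lemma~\ref{lem-checks} it recovers $\mathbf v^k_{d_k}$. By the Key Point, this vector is an invertible linear function of $W_{d_k}$.

\begin{example}\rm
Let $K=N=2$ and $L=1$, so that $\theta=1/3$, and take $\ell=9$. Each cache-node holds two symbols of each precoded file and one sum of symbols from both. The broadcast holds four symbols of each file and two sums. The point $(5/9,10/9)$ meets the known converse bound $3M+3R\ge5$ of~\cite{GRKDK}. \hfill$\square$
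\end{example}

\subsection{Scheme B}
We first show the mechanism in a simplified form.

\begin{example}\rm
Let $L=K-1$ and $\ell=K$. Cache-node $i$ stores symbol $i+1$ of each $\widetilde W_m$, so that $M=N/K$ and user $k$ lacks only the symbols $\widetilde W_{m,k}$. Fix $2K$ distinct field elements $a_p,a'_p$, $p\in[K]$. Let $a_{m,p}=a'_p$ if $d_p=m$, and $a_{m,p}=a_p$ otherwise. With secret independent uniform nonzero scalars $\gamma_{m,p}$, the server sends
\[
X_1=\sum_{m,p}\gamma_{m,p}\widetilde W_{m,p},\qquad X_2=\sum_{m,p}a_{m,p}\gamma_{m,p}\widetilde W_{m,p}.
\]
The load is $2/K$. The only symbol in $X_2-a_kX_1$ unknown to user $k$ is $\widetilde W_{d_k,k}$. For each file $m$, the user sees $K+1$ linear forms in the headers, and the precoding hides everything about them except their single linear relation. This relation is determined by $a_{m,k}$ and the coefficients $(a_{m,p}-a_{m,k})\gamma_{m,p}$, $p\ne k$. These coefficients are independent uniform nonzero scalars, whatever the other users request. \hfill$\square$
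\end{example}

In general, cut $\widetilde W_m$ into $K$ pieces $\widetilde W_{m,p}$ of $b=\ell/K$ symbols. User $k$ will lack the pieces in $[k:k+s-1]$ and know the other $K-s$. Thus piece $p$ is lacked by the users in $\mathcal O_p=[p-s+1:p]$.

\subsubsection{Placement Phase}
For each $m$, cache-node $i$ stores $(K-s)b/L$ fixed linear combinations of the symbols of the pieces in $[i+s:i+K-L]$. This gives $\delta=s/K$. We choose the combinations so that the content of $\A_k$ is an invertible function of the pieces in $[k+s:k+K-1]$, for every $k$.

Such a code appears in~\cite[Theorem~1]{FLLK} for large characteristic. Over our field it exists by generic choice. For a fixed $k$, cut the concatenation of these $K-s$ pieces into $L$ equal consecutive parts. Since $K-s\ge L$, the $h$-th part lies within the $h$-th to the $(h+K-s-L)$-th of these pieces. These are the pieces allowed in cache-node $k+h-1$, which can therefore store that part uncoded.

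\subsubsection{Delivery Phase}
The broadcast is the only mixing node. It has width $\alpha=sb$, and $\theta=1/(s+1)$, which gives the claimed load.

Fix $\mathbf d$ and a file $m$, and let $\J=\{j:d_j\ne m\}$. Put $\mathbf H_j=\mathbf H_{j,d_j,m}$ for $j\in\J$. For $j\notin\J$, put $\mathbf H_j=\mathbf H_{j,n,m}$ with an arbitrary $n\ne m$. By Lemma~\ref{lem-checks}, any $s+1$ of the matrices $\mathbf H_1,\ldots,\mathbf H_K$ stack to an invertible $\alpha\times\alpha$ matrix.

\smallskip
\noindent{\bf Key Point:} There are $\alpha\times b$ matrices $\mathbf A_{m,p}$, $p\in[K]$, such that for every $k$:
\begin{itemize}
\item[(i)] $\mathbf H_k\mathbf A_{m,p}$ has full row rank for each piece $p$ known to user $k$;
\item[(ii)] the columns of the $\mathbf A_{m,p}$ with $p\in[k:k+s-1]$ span $\ker\mathbf H_k$ if $k\in\J$, and span $\F^\alpha$ if $k\notin\J$.
\end{itemize}

To prove this, define
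\[
\mathcal N_p=\bigcap_{j\in\mathcal O_p}\ker\mathbf H_j\ \subseteq\ \mathcal P_p=\bigcap_{j\in\mathcal O_p\cap\J}\ker\mathbf H_j .
\]
Then $\dim\mathcal N_p=\theta\alpha\le b$, and $\mathbf H_j$ maps $\mathcal N_p$ bijectively onto $\F^{\theta\alpha}$ for each $j\notin\mathcal O_p$. We take the columns of $\mathbf A_{m,p}$ from $\mathcal P_p$. For $k\in\J$, the span in (ii) then lies in $\ker\mathbf H_k$ automatically. So (i) and (ii) are lower bounds on ranks, and by generic choice we may treat them one at a time.

Let the first $\theta\alpha$ columns of each $\mathbf A_{m,p}$ be a basis of $\mathcal N_p$. This gives (i). For $p=k,\ldots,k+s-2$, the matrix $\mathbf H_{p+1}$ is injective on $\mathcal N_p$ and vanishes on $\mathcal N_{p+1},\ldots,\mathcal N_{k+s-1}$. Hence the sum $\mathcal N_k+\cdots+\mathcal N_{k+s-1}$ is direct. It lies in $\ker\mathbf H_k$ and has dimension $s\theta\alpha=\alpha-\theta\alpha$, so it equals $\ker\mathbf H_k$. This gives (ii) for $k\in\J$.

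If $k\notin\J$, then $\mathbf H_k$ maps $\mathcal P_p$ onto $\F^{\theta\alpha}$ for each $p\in[k:k+s-1]$, because its rows are independent of the constraints defining $\mathcal P_p$. These $s$ matrices $\mathbf A_{m,p}$ have $s(b-\theta\alpha)=\theta\alpha$ columns left. Choosing them as preimages of a basis gives (ii), and proves the Key Point.

The server secretly draws independent uniform invertible $b\times b$ matrices $\boldsymbol\Gamma_{m,p}$, and gives the broadcast node the vectors
\begin{equation}\label{eq-compress}
\mathbf v_m=\sum_{p\in[K]}\mathbf A_{m,p}\boldsymbol\Gamma_{m,p}\widetilde W_{m,p},\qquad m\in[N].
\end{equation}
By (ii), the syndrome $\mathbf H_{k,d_k,m}\mathbf v_m$ of each file $m\ne d_k$ involves only pieces known to user $k$. By Lemma~\ref{lem-checks}, the user recovers $\mathbf v_{d_k}$. After removing the known pieces, it has $\alpha$ equations in the $sb=\alpha$ lacking symbols. By (ii), these equations are independent.

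\subsection{Scheme C}
This scheme uses the keys of~\cite{YT}, split between two cache-nodes as in~\cite{LWCC,NR}. Each share is masked by a library symbol, so that it is useful content for most of the users who read it.

Call $\Q\subseteq[K]$ {\it sparse} if its distinct elements are at distance at least $3L$. Let $\lambda=1/(6L)$, and let $\pi$ be the probability distribution on the sparse sets, including the empty set, with $\pi(\Q)$ proportional to $\lambda^{|\Q|}$. The probability $\eta=\Pr(p\in\Q)$ does not depend on $p$. Deleting $p$ from $\Q$ shows that
\[
\eta=\lambda\Pr(\Q\text{ has no element at distance less than $3L$ from }p).
\]
By the union bound, the last probability is at least $1-6L\eta$. Hence
\begin{equation}\label{eq-eta}
\frac1{12L}=\frac\lambda2\le\eta\le\lambda=\frac1{6L}.
\end{equation}

\subsubsection{Placement Phase}
Split all files in the same way into subfiles $W_{n,\Q}$ of $\pi(\Q)\ell$ symbols. We say that user $k$ {\it lacks} $W_{n,\Q}$ if $\Q$ meets $[k:k+s-1]$. It thus lacks $s\eta\ell$ coordinates of each file. Set
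\[
M=\frac{N(1-s\eta)+2s^2\eta}L,\qquad\text{so that}\qquad\delta=s\eta\Big(1-\frac{2s}N\Big)\ge\frac{2s\eta}3\ge\frac s{18L}.
\]
\begin{itemize}
\item {\it Step 1.} The server draws independent uniform vectors $\mathbf r_k,\mathbf r'_k\in\F_2^N$, $k\in[K]$. For each coordinate $x$ that user $k$ lacks, cache-node $k$ stores the {\it share} $\sum_nr_{k,n}W_n[x]$ plus a mask, and cache-node $k+L-1$ stores the share $\sum_nr'_{k,n}W_n[x]$ plus a mask. Their headers contain $\mathbf r_k$ and $\mathbf r'_k$, respectively. Each cache-node holds $2s\eta\ell$ shares.

A mask is a library symbol with a fixed public index. The masks in cache-node $i$ are taken from subfiles with $\Q\cap[i-2L+2:i+2L-2]=\emptyset$, and any two shares stored at distance less than $L$ have different masks. These can be chosen greedily. For each share, at least $N(1-4L\eta)\ell\ge N\ell/3$ symbols are eligible, and at most $4Ls\eta\ell\le N\ell/9$ are excluded.

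\item {\it Step 2.} Cache-node $i$ also stores $(M-2s\eta)\ell$ fixed linear combinations of the library symbols that none of its users lacks. These are the symbols of the subfiles with $\Q\cap[i-L+1:i+s-1]=\emptyset$.
\end{itemize}

\noindent{\bf Key Point:} The combinations in Step 2 can be fixed so that, for all values of the vectors $\mathbf r_j,\mathbf r'_j$, every user recovers every library symbol that it does not lack.
\smallskip

These vectors are binary, so the number of cases does not depend on $\F$. By generic choice, we may fix their values and one user $k$. Let $\mathcal I=[k-L+1:k+L+s-2]$. This interval has fewer than $3L$ elements, so a sparse set meets it at most once. Every share in $\A_k$ belongs to a coordinate whose set $\Q$ meets $\mathcal I$. The masks in $\A_k$ are distinct, and come from subfiles with $\Q\cap\mathcal I=\emptyset$.

Discard the shares in $\A_k$ that belong to coordinates lacked by user $k$. For each such coordinate, the single element of $\Q\cap\mathcal I$ accounts for at most $s$ users, with two shares each. So at least $(2Ls\eta-2s^2\eta)\ell$ shares are retained. These shares, and the symbols of Step 2, involve only library symbols that user $k$ does not lack. Apart from the masks of the retained shares, the number of such library symbols is at most
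\[
\big(N(1-s\eta)-2Ls\eta+2s^2\eta\big)\ell=L(M-2s\eta)\ell .
\]

Step 2 can store all of them uncoded in $\A_k$. For $h\in[L-1]$, put the subfiles with $\Q\cap\mathcal I=\{k-h\}$ in cache-node $k+L-h$, and those with $\Q\cap\mathcal I=\{k+s-1+h\}$ in cache-node $k+h-1$. Step 2 allows both assignments. They use at most $2N\eta\ell$ symbols of each cache-node, which fits because $M\ge5N/(6L)\ge5N\eta$ and $2s\eta\le N\eta/3$. The remaining symbols have $\Q\cap\mathcal I=\emptyset$, and may fill the free space of any cache-node in $\A_k$. Each retained share then reveals its mask. Hence the linear system has full column rank, which proves the Key Point.

In particular, user $k$ knows the masks of its own shares. It obtains the key $\sum_n(r_{k,n}+r'_{k,n})W_n[x]$ at every coordinate $x$ that it lacks.

\subsubsection{Delivery Phase}
The header contains $\mathbf q_k=\mathbf r_k+\mathbf r'_k+\mathbf e_{d_k}$ for all $k$, where $\mathbf e_n$ is the $n$-th unit vector. Let $W'_k=\sum_nq_{k,n}W_n$. Cut the cycle into arcs with lengths in $[s:2s-1]$, and color each position by its index within its arc. There are fewer than $2s$ colors, and distinct positions of one color are at distance at least $s$. For each $o\in[0:s-1]$, each color and each sparse $\Q$, the server sends
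\[
\sum_pW'_{p-o,\,\Q\cup\{p\}},
\]
where $p$ runs over the positions of that color such that $p\notin\Q$ and $\Q\cup\{p\}$ is sparse. Every term has $\lambda\pi(\Q)\ell$ symbols. By~\eqref{eq-eta}, the load is at most $2s^2\lambda\le4s^2\eta\le6s\delta$.

A subfile lacked by user $k$ has an index $\Q\cup\{p\}$ with $p=k+o\notin\Q$ for some $o\in[0:s-1]$. Consider the sum for $o$, the color of $p$, and $\Q$. In every other term, all elements of the index $\Q\cup\{p'\}$ are at distance at least $s$ from $p$, so user $k$ can compute that term. It obtains $W'_{k,\Q\cup\{p\}}$, and subtracts its key to get $W_{d_k,\Q\cup\{p\}}$.

The privacy of the three schemes is proved in the Appendix. This completes the proof of Theorem~\ref{th-schemes}.

\section{Proof of Theorem~\ref{th-main}}
\label{sec-main}
\subsection{Converse}
Entropies are normalized by $B$ and evaluated at a fixed demand vector. The bounds below are continuous in $(M,R)$, so vanishing overheads do not affect them.

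The bound $R^*\ge\Rc$ is a standard cut-set argument. The users $1,\ldots,u$ together read a set $\A$ of $\min\{K,L+u-1\}$ cache-nodes. They may request any set $\mathcal D$ of $u$ files, so $R\ge H(W_{\mathcal D}\mid Z_\A)$. Averaging over $\mathcal D$ and using Han's inequality gives $R\ge\frac uNH(W\mid Z_\A)\ge u(1-|\A|\mu)$.

Now consider any strongly private scheme. For $\U\subseteq[N]$, let $H_\U$ denote entropy conditioned on the files outside $\U$. By~\eqref{eq-strong}, the law of $(X,W)$ depends only on $d_1$, and also only on $d_2$, so it does not depend on $\mathbf d$. Let $x_t$ be the average of $H_\U(X)$ over $|\U|=t$. Likewise, $H_\U(Z_{\A_k}\mid X)$ depends on $\mathbf d$ only through $d_k$. For $t\ge1$, let $z_t$ be its average over $k\in[K]$, $|\U|=t$ and $d_k\in\U$.

Every cache-node lies in $L$ access sets. By Shearer's inequality, for all $\U$ and $\mathbf d$,
\begin{equation}\label{eq-shearer}
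\frac1K\sum_{k}H_\U(Z_{\A_k}\mid X)\ge\rho\big(H_\U(X,Z_{[K]})-H_\U(X)\big).
\end{equation}
Let $t\ge K$. Choose $\U$ uniformly with $|\U|=t$, and choose $\mathbf d$ uniformly among the vectors with $K$ distinct entries in $\U$. Let $\mathcal D$ be the set of these entries, and let $\U_k=(\U\setminus\mathcal D)\cup\{d_k\}$. Decodability gives
\[
H_\U(X,Z_{[K]})=K+H_{\U\setminus\mathcal D}(X,Z_{[K]})\ge K+H_{\U\setminus\mathcal D}(X,Z_{\A_k})=\kappa+H_{\U_k}(X,Z_{\A_k}).
\]
The set $\U_k$ is uniform of size $t-\kappa$, and $d_k$ is uniform in it. Averaging~\eqref{eq-shearer} therefore yields
\begin{equation}\label{eq-rec}
z_t\ge\rho\big(\kappa-(x_t-x_{t-\kappa})+z_{t-\kappa}\big),\qquad t>\kappa .
\end{equation}
For $1\le t\le\kappa$, choose $\mathbf d$ uniformly among the vectors whose set of entries is $\U$. Then $H_\U(X,Z_{[K]})\ge t+x_0$, and so
\begin{equation}\label{eq-base}
z_t\ge\rho\big(t-(x_t-x_0)\big).
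\end{equation}

For $i\in[0:N-1]$, let $\xi_i=x_{N-i}-x_{N-i-1}$. This is the average of $I(X;W_n\mid W_{\mathcal S})$ over $|\mathcal S|=i$ and $n\notin\mathcal S$. Since the files are independent, this mutual information equals $I(X,W_{\mathcal S};W_n)$. Hence $\xi_i$ is nondecreasing in $i$. Also $\sum_i\xi_i\le x_N\le R$. Iterating~\eqref{eq-rec} from $t=N$ and ending with~\eqref{eq-base}, we obtain
\[
LM\ge z_N\ge\sum_{i=0}^{N-1}\rho^{1+\lfloor i/\kappa\rfloor}(1-\xi_i)\ge\Big(1-\frac RN\Big)\sum_{i=0}^{N-1}\rho^{1+\lfloor i/\kappa\rfloor}=\Big(1-\frac RN\Big)LM_0 .
\]
The third step is Chebyshev's sum inequality for two nonincreasing sequences. Thus $R\ge N(1-M/M_0)$.

\subsection{Achievability for $M\ge N/K$}
Since $M_0\le N/K$, the term $N(1-M/M_0)^+$ vanishes here. We show that $\Rs\le c\Rc$, and may assume $\delta>0$. Taking $u=1$ in~\eqref{eq-defs} gives $\Rc\ge\delta$. Next take $u=\min\{N,1+\lfloor\delta/(2\mu)\rfloor\}$, which is at most $K$ because $\delta/\mu\le K-L$. This gives $\Rc\ge u\delta/2$. If $u=N$, then $\Rs\le\delta N\le2\Rc$ by Lemma~\ref{lem-known}, and we are done. So we may assume that
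\begin{equation}\label{eq-cutlow}
\Rc\ge\max\{\delta,\ \delta^2/(4\mu)\}.
\end{equation}

Memory sharing between $(N/L,0)$ and Scheme~B with $s=\lceil K\delta\rceil$ gives $\Rs\le(\lceil K\delta\rceil+1)\delta$. If $K\le3L$, this is at most $3\delta^2/\mu+2\delta\le14\Rc$. At $M=N/K$ it equals $\delta^2/\mu+\delta$, so for all $K$ and $L$,
\begin{equation}\label{eq-five}
\Rs(N/K)\le5\Rc(N/K).
\end{equation}

Let $K>3L$ and $\delta\le1/18$, and put $s=\lceil18L\delta\rceil\in[L]$. Then $\Rs\le6s\delta$. This follows from Lemma~\ref{lem-known} if $N<6s$, and otherwise from memory sharing between $(N/L,0)$ and Scheme~C. Since $L\le1/\mu$, we get $\Rs\le108\delta^2/\mu+6\delta\le438\Rc$ by~\eqref{eq-cutlow}.

Finally let $K>3L$ and $\delta>1/18$. It suffices to show that $\Rs\le4\delta/\mu$, since this is at most $72\delta^2/\mu\le288\Rc$. For $M\le4$ it follows from $\Rs\le\delta N$. For $M>4$ we have $N>4L$. Write $M=2+(N-2L)t/K$ with a real $t\in(0,K/L]$. Then $1-tL/K=\delta/(1-2L/N)\le2\delta$ and $t/K\ge\mu/2$, so it is enough to achieve the load $(K-tL)/t$. Let $h=\lceil t\rceil$. If $hL\le K$, memory sharing between the points $h-1$ and $h$ of Lemma~\ref{lem-known} gives the load
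\[
\frac{(K+L)(2h-t)}{h(h+1)}-L\le\frac{(K+L)h}{(h+1)t}-L\le\frac Kt-L .
\]
If $hL>K$, memory sharing between the point $h-1$ and $(N/L,0)$ gives $(K-tL)/h\le(K-tL)/t$.

\subsection{Achievability for $M\le N/K$}
We first show that Scheme~A fits in the memory $M_0$. Write $N=a\kappa+a'$ with $0\le a'<\kappa$. Using $1-\rho=\kappa/(\sigma K)$ to sum the series in~\eqref{eq-defs}, we get
\[
g:=\frac{M_0}\sigma=1-\rho^a\Big(1-\frac{a'}{\sigma K}\Big)\le1 .
\]
In Scheme~A we have $\theta\le1/(\sigma K)$. Bernoulli's inequality gives $(1-\theta)^\kappa\ge\rho$ and $(1-\theta)^{a'}\ge1-a'/(\sigma K)$. Hence $1-(1-\theta)^N\le g$, and
\begin{equation}\label{eq-atM0}
\Rs(M_0)\le Kg\le K .
\end{equation}
By monotonicity, $\Rs(M)\le K$ for all $M\ge M_0$, including $M\ge N/K$.

Next we compare $g$ with the cut-set bound. Let $\phi$ be the piecewise linear function with $\phi(j)=1-\rho^j$ at the integers $j\ge0$. It is concave, with $\phi(0)=0$ and $\phi(N/\kappa)=g$. Therefore
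\begin{equation}\label{eq-g}
1-\frac{KM_0}N=\frac1N\sum_{i=0}^{N-1}\phi(\lfloor i/\kappa\rfloor)\ge\frac g{N^2}\sum_{i=0}^{N-1}\kappa\lfloor i/\kappa\rfloor\ge g\,\frac{N-\kappa}{2N}.
\end{equation}
The last step holds because the remainders of $0,\ldots,N-1$ modulo $\kappa$ have average at most $(\kappa-1)/2$.

Let $f(M)=\min\{N,K\}(1-KM/N)$, so that $f\le\Rc$. If $N\ge3\kappa$, then $N\ge K$, and~\eqref{eq-atM0} and~\eqref{eq-g} give $\Rs(M_0)\le3f(M_0)$. If $N<3\kappa$, then $\Rs(0)\le N\le3f(0)$. In both cases, memory sharing with the point~\eqref{eq-five} gives
\[
\Rs(M)\le3f(M)+5\Rc(N/K)\le8\Rc(M),\qquad M_0\le M\le N/K,
\]
because $f$ is affine, $f(N/K)=0$ and $\Rc$ is nonincreasing. For $M<M_0$, memory sharing with $(0,N)$ gives
\[
\Rs(M)\le N(1-M/M_0)+\Rs(M_0)\le N(1-M/M_0)+\min\{K,8\Rc(M)\}.
\]
This proves~\eqref{eq-main-s}.

For~\eqref{eq-main-w}, we adapt the zero-memory scheme for dedicated caches (see~\cite{GRKDK}). Let $u=\min\{N,K\}$. Give user $k$ a key that is the sum of $L$ independent uniform residues modulo $u$, one stored in each cache-node of $\A_k$. This takes negligible memory. The server sends $u$ distinct files, including all the requested ones, in a uniformly random order and without their indices. For each $k$, it also sends the position of $W_{d_k}$ plus the key of user $k$.

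For every $\mathbf d$, user $k$ sees uniform file bits and an independent uniform position for its own file. The other encrypted positions are uniform and independent of the rest of its view, since $\A_j\not\subseteq\A_k$ for $j\ne k$. So the scheme is weakly private. Memory sharing with~\eqref{eq-five} gives $\Rw(M)\le f(M)+5\Rc(N/K)\le6\Rc(M)$ for $M\le N/K$. For $M\ge N/K$ we use $\Rw\le\Rs$. This completes the proof of Theorem~\ref{th-main}.

\section{Extension for Arbitrary Topologies}
\label{sec-ext}
As $N\to\infty$, the threshold $M_0$ tends to $\sigma$. We now find this limit for general topologies, which were raised as a direction for further work in~\cite{LWCC}. Let $\A_1,\ldots,\A_K$, $K\ge2$, be arbitrary subsets of a finite set of cache-nodes, each of size $M$. Write $\A_{\mathcal S}=\bigcup_{j\in\mathcal S}\A_j$.

We use the following result of~\cite[Theorem~1 and Section~V]{WLK}, applied after replacing each node by $a$ copies. Let $a,b$ be positive integers with $b|\mathcal S|\le a|\A_{\mathcal S}\setminus\A_k|$ whenever $k\notin\mathcal S$. Over any field with more than $K$ elements, $K$ independent uniform secrets of $b$ symbols can be encoded into $a$ symbols per node, so that the content of $\A_k$ determines secret $k$ and is independent of the tuple of all other secrets. Consequently, for fixed values of the secrets, the law of that content depends only on secret $k$.

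\begin{theorem}\label{th-general}
Suppose that no access set contains another and that $N\ge K$. Let $L=\max_k|\A_k|$, and let $\sigma_\A$ be the maximum of $|\mathcal S|/|\A_{\mathcal S}\setminus\A_k|$ over $k\in[K]$ and nonempty $\mathcal S\subseteq[K]\setminus\{k\}$. Then
\[
N(1-M/\sigma_\A)-LM\le\Rs(M)\le N(1-M/\sigma_\A)^++K .
\]
In particular, for a fixed topology and fixed $M$, the strongly private load stays bounded as $N\to\infty$ if and only if $M\ge\sigma_\A$. \hfill$\square$
\end{theorem}
\begin{proof}
Let $(k,\mathcal S)$ attain the maximum, and fix $d_k$. If the users in $\mathcal S$ request a set $\mathcal D$ of $|\mathcal S|$ files, then
\[
H(W_{\mathcal D}\mid X,Z_{\A_k})\le|\A_{\mathcal S}\setminus\A_k|M=|\mathcal S|M/\sigma_\A .
\]
By~\eqref{eq-strong}, the left side does not depend on $\mathbf d_{-k}$. So the bound holds for all such $\mathcal D$ under one demand vector. Han's inequality gives $N-R-LM\le H(W\mid X,Z_{\A_k})\le NM/\sigma_\A$.

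For the upper bound, draw independent uniform $\mathbf r_k\in\F_2^N$. Encode the secrets $(\mathbf r_k,\sum_nr_{k,n}W_n)$ as above with $a/b=\sigma_\A$, using fresh randomness for each block of $b$ symbols. For each $k$, broadcast $\mathbf q_k=\mathbf r_k+\mathbf e_{d_k}$ and $\sum_nq_{k,n}W_n$. Every user decodes. Given $W$, $\mathbf d$ and $\mathbf r_k$, the content $Z_{\A_k}$ is independent of the other $\mathbf r_j$, so the other $\mathbf q_j$ are jointly uniform and independent of it. Hence $(\sigma_\A,K)$ is achievable with strong privacy. Memory sharing with $(0,N)$ finishes the proof.
\end{proof}

\section{Conclusion}
We determined the optimal load of cyclic multiaccess coded caching with private demands within a constant factor, for all parameters and both privacy constraints. Weak privacy costs at most a constant factor. Strong privacy costs the additional load $N(1-M/M_0)^+$. Our schemes may need exponential sub-packetization, and they do not address colluding users. The exact tradeoff, and the threshold of a general topology for finite $N$, remain open.

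\appendix[Proof of the Privacy for the Proposed Schemes]
In Schemes~A, B and~C, the pair $(X,Z_{\A_k})$ is a fixed function of $W$ and of the headers read by user $k$. Given $\mathbf d$, these headers are independent of $W$. To prove~\eqref{eq-strong} for any number of blocks, it is therefore enough to show that their law depends on $\mathbf d$ only through $d_k$.

{\it Schemes A and B.} The headers read by user $k$ form matrices $\mathbf G_{k,m}\mathbf S_m$, $m\in[N]$, of a fixed size. Given $\mathbf d$, the matrices $\mathbf G_{k,m}$ are independent of $\mathbf S_1,\ldots,\mathbf S_N$. Two matrices of the same size with the same column space differ by an invertible right factor. Hence, given the $\mathbf G_{k,m}$, the products $\mathbf G_{k,m}\mathbf S_m$ are independent, and each is uniform among the matrices with the column space of $\mathbf G_{k,m}$. It remains to show that the joint law of these column spaces depends only on $d_k$.

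In Scheme~A, the column space is $\ker\mathbf H_{k,d_k,m}$ for $m\ne d_k$ and $\F^\ell$ for $m=d_k$, as required.

In Scheme~B, a fixed invertible map turns the cached symbols of file $m$ into the pieces known to user $k$. By~\eqref{eq-compress}, the column space then consists of the tuples $((\mathbf u_p)_{p\text{ known}},\mathbf v)$ for which $\mathbf v-\sum_{p\text{ known}}\mathbf A_{m,p}\boldsymbol\Gamma_{m,p}\mathbf u_p$ lies in the span described in (ii). For $m=d_k$ this is the whole space. For $m\ne d_k$ it is the solution space of
\[
\mathbf H_{k,d_k,m}\mathbf v=\sum_{p\text{ known}}\big(\mathbf H_{k,d_k,m}\mathbf A_{m,p}\boldsymbol\Gamma_{m,p}\big)\mathbf u_p .
\]
By (i), the matrices in parentheses are uniform among the $\theta\alpha\times b$ matrices of full row rank, and they are independent over $m$ and $p$. Their law does not depend on $\mathbf d_{-k}$, which proves the claim.

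{\it Scheme C.} User $k$ reads all the $\mathbf q_j$ and some of the $\mathbf r_j,\mathbf r'_j$. Since $K>3L$, only user $j$ reads both cache-nodes $j$ and $j+L-1$. Thus, for each $j\ne k$, at least one of $\mathbf r_j,\mathbf r'_j$ is not read by user $k$. For every $\mathbf d$, the vectors $\mathbf q_j$, $j\ne k$, are therefore jointly uniform and independent of the cache headers of user $k$. The vector $\mathbf q_k$ is determined by those headers and $d_k$. Hence~\eqref{eq-strong} holds.

\begin{thebibliography}{15}
\bibitem{MAN}
M. A. Maddah-Ali and U. Niesen, ``Fundamental limits of caching,'' {\it IEEE Trans. Inform. Theory}, vol. 60, no. 5, pp. 2856--2867, 2014.
\bibitem{WG}
K. Wan and G. Caire, ``On coded caching with private demands,'' {\it IEEE Trans. Inform. Theory}, vol. 67, no. 1, pp. 358--372, 2021.
\bibitem{GRKDK}
C. Gurjarpadhye, J. Ravi, S. Kamath, B. K. Dey, and N. Karamchandani, ``Fundamental limits of demand-private coded caching,'' {\it IEEE Trans. Inform. Theory}, vol. 68, no. 6, pp. 4106--4134, 2022.
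\bibitem{YT}
Q. Yan and D. Tuninetti, ``Fundamental limits of caching for demand privacy against colluding users,'' {\it IEEE J. Sel. Areas Inform. Theory}, vol. 2, no. 1, pp. 192--207, 2021.
\bibitem{GWSJC}
A. Gholami, K. Wan, H. Sun, M. Ji, and G. Caire, ``Coded caching with private demands and caches,'' arXiv:2201.11539, 2022.
\bibitem{HKD}
J. Hachem, N. Karamchandani, and S. N. Diggavi, ``Coded caching for multi-level popularity and access,'' {\it IEEE Trans. Inform. Theory}, vol. 63, no. 5, pp. 3108--3141, 2017.
\bibitem{RK}
K. S. Reddy and N. Karamchandani, ``Rate-memory trade-off for multi-access coded caching with uncoded placement,'' {\it IEEE Trans. Commun.}, vol. 68, no. 6, pp. 3261--3274, 2020.
\bibitem{CWLZC}
M. Cheng, D. Liang, K. Wan, M. Zhang, and G. Caire, ``A novel transformation approach of shared-link coded caching schemes for multiaccess networks,'' arXiv:2012.04483, 2020.
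\bibitem{WWCC}
K. Wan, H. Wei, M. Cheng, and G. Caire, ``The exact optimal delivery scheme for the cyclically $L$-separated placement in multi-access coded caching,'' arXiv:2611.21006, 2026.
\bibitem{LWCC}
D. Liang, K. Wan, M. Cheng, and G. Caire, ``Multiaccess coded caching with private demands,'' arXiv:2105.06282, 2021.
\bibitem{NR}
K. K. K. Namboodiri and B. S. Rajan, ``Multi-access coded caching with demand privacy,'' arXiv:2107.00226, 2021.
\bibitem{FLLK}
H. Fang, Q. Lu, N. Liu, and W. Kang, ``Secure multi-access coded caching: A lifting approach,'' arXiv:2610.05136, 2026.
\bibitem{SJ}
H. Sun and S. A. Jafar, ``The capacity of robust private information retrieval with colluding databases,'' arXiv:1605.00635, 2016.
\bibitem{BU}
K. Banawan and S. Ulukus, ``Multi-message private information retrieval: Capacity results and near-optimal schemes,'' arXiv:1702.01739, 2017.
\bibitem{WLK}
J. Wu, N. Liu, and W. Kang, ``The capacity region of distributed multi-user secret sharing under the perfect privacy condition,'' arXiv:2302.03920, 2023.
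\end{thebibliography}
\end{document}
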